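# Sharp convergence conditions and rates for the memory gradient method with Goldstein line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the memory gradient method of Shi and Shen, which combines the last $m$ gradients and accepts any Goldstein step, on continuously differentiable functions that are bounded below. Its directions need not satisfy an angle condition. We prove global convergence under a one-sided hypothesis weaker than uniform continuity of the gradient, with an iteration bound independent of $m$. For Lipschitz and Hölder gradients the order of this bound is attained.

Next, consider $C^2$ functions in dimension at least three with $\|\nabla^2f\|\le\ell(\|\nabla f\|)$, where $\ell$ is positive, continuous and nondecreasing. We show that the gradients are guaranteed to tend to zero if and only if $\int_0^\infty s\,ds/\ell(s)=\infty$.

Finally, for a Lipschitz gradient and a Polyak–Łojasiewicz inequality with condition number $\kappa$, we prove R-linear convergence with no exceptional case. If $\kappa$ exceeds an absolute constant, the logarithm of the worst-case error reduction in $N$ steps has exact order $\min\{N,m\}/\kappa+(N/m)\ln(1+m/\kappa)$. Sharpness is established within these nonconvex classes.

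*Keywords:* Unconstrained optimization; Memory gradient method; Goldstein line search; Generalized smoothness; Worst-case complexity

## 1. Introduction

Consider the problem
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$
where $f$ is continuously differentiable with gradient $g$, and a line search method
$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,2,\dots \tag{2}$$
We write $f_k=f(x_k)$, $g_k=g(x_k)$, $f^*=\inf f$ and $\Delta_k=f_k-f^*$. The angle between $d_k$ and $-g_k$ is $\theta_k$, and $\mathcal N(\varepsilon)$ is the total number of indices $k$ with $\|g_k\|\ge\varepsilon$.

Memory gradient methods build $d_k$ from several earlier iterations without storing a matrix [2–4]. Shi and Shen [1] proposed one that combines the last $m$ gradients. Their main result [1, Theorem 4.1] is that $g_k\to0$ if $f$ is bounded below and $g$ is uniformly continuous on an open convex set containing the level set. It gives no rate. For a Lipschitz gradient their proof yields $\sum\|g_k\|^4<\infty$, and so $\mathcal N(\varepsilon)=O(\varepsilon^{-4})$. For uniformly convex $C^2$ functions they obtain an alternative [1, Theorem 5.1]: either the convergence is R-linear, or some ratio $\|g_k\|/\|g_{k-i}\|$ tends to zero along a subsequence. The rates proved later for a multiobjective memory gradient method contain an exceptional case of the same kind [5, Theorems 5.1 and 5.2].

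More is known for methods that satisfy the angle condition $\inf_k\cos\theta_k>0$. There one has $O(\varepsilon^{-2})$ bounds [6,7], bounds for Hölder gradients [8], and linear rates under the Polyak–Łojasiewicz (PL) inequality [8,9]. These results do not cover the method of [1], whose direction can be almost orthogonal to the gradient.

Another line of work replaces the Lipschitz condition by $\|\nabla^2f\|\le\ell(\|g\|)$. For nonconvex $f$, gradient descent with step sizes computed from $\ell$ is analyzed in [10] for subquadratic $\ell$. The analysis in [11] includes quadratic $\ell$, and assumes a bounded gradient when $\ell$ grows faster. How much smoothness does the memory gradient method need, and how does its speed depend on $m$?

We give the following answers for the unmodified method and for $f$ bounded below.

1. A one-sided condition on the level set, strictly weaker than the hypothesis of [1], gives $g_k\to0$ and a bound on $\mathcal N(\varepsilon)$ independent of $m$. The bound is $O(\varepsilon^{-1-1/\nu})$ for a $\nu$-Hölder gradient, hence $O(\varepsilon^{-2})$ for a Lipschitz one. These orders are attained (Theorems 3.1 and 6.1).
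2. Let $\ell$ be positive, continuous and nondecreasing, and let $f\in C^2$ satisfy $\|\nabla^2f\|\le\ell(\|g\|)$. If $\int_0^\infty s\,ds/\ell(s)=\infty$, then $\mathcal N(\varepsilon)=O(\varepsilon^{-2})$. If the integral is finite, $\|g_k\|\to\infty$ can occur in $\mathbb R^3$ (Theorems 4.1 and 6.2).
3. Under a quadratic upper bound and the PL inequality, the convergence is always R-linear. For condition numbers above an absolute constant, we find the worst-case exponent for every $N$ and $m$, up to factors depending only on the other parameters of the method (Theorems 5.1 and 6.3, Corollary 5.1).

Section 2 recalls the algorithm and proves the inequality that replaces the angle condition. Sections 3 and 4 treat global convergence, and Section 5 treats the linear rate. Section 6 contains the matching examples.

## 2. The algorithm and its properties

Norms are Euclidean for vectors and spectral for matrices. Fix $0<\mu_1<\mu_2<1$.

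**Goldstein line search** [12]. A step $\alpha_k>0$ is admissible if
$$\mu_2\alpha_kg_k^Td_k\le f(x_k+\alpha_kd_k)-f_k\le\mu_1\alpha_kg_k^Td_k. \tag{3}$$
If $f$ is bounded below, admissible steps exist along every descent direction.

**Algorithm A** (Shi and Shen [1]).

*Step 0.* Choose $\rho\in(0,1)$, an integer $m\ge2$ and a point $x_0$. Put $k=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* If $k<m$, put $d_k=-g_k$. Otherwise put
$$d_k=-\sum_{i=0}^{m-1}\beta_{k,i}\,g_{k-i},\qquad 
\beta_{k,i}=\pm\frac{\rho}{m-1}\,\frac{\|g_k\|^2}{\|g_k\|^2+|g_k^Tg_{k-i}|}\quad(1\le i<m). \tag{4}$$
The plus sign is taken exactly when $g_k^Tg_{k-i}\ge0$, and $\beta_{k,0}=1-\sum_{i\ge1}|\beta_{k,i}|$.

*Step 3.* Apply (2) with any admissible step, increase $k$ by one and return to Step 1.

A *run* is any sequence produced in this way. We write the upper bounds for infinite runs. If a run stops, the inequalities hold up to its last index, with the same proofs. Put
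$$a_k=\|g_k\|,\qquad \tau_k=-g_k^Td_k/\|d_k\|=a_k\cos\theta_k,\qquad s_k=x_{k+1}-x_k,$$
and let $a_j=0$ for $j<0$.

If $m=2$, $k\ge2$ and $g_k\perp g_{k-1}$, then $\tan\theta_k=\rho a_{k-1}/((1-\rho)a_k)$. Thus (4) gives no positive lower bound for $\cos\theta_k$. We use the following property instead.

**(D)** There are $c>0$ and numbers $p_i\ge0$ with $\sum_{i\ge0}p_i=1$ such that, for all $k$,
$$c\,a_k^2\le\tau_k\bar a_k,\qquad\text{where }\ \bar a_k=\sum_{i\ge0}p_ia_{k-i}.$$

**Lemma 2.1.** *Algorithm A satisfies (D) with $c=p_0=1-\rho$, with $p_i=\rho/(m-1)$ for $1\le i<m$, and with $p_i=0$ for $i\ge m$.*

**Proof.** For $k<m$ we have $\tau_k=a_k$ and $\bar a_k\ge ca_k$. For $k\ge m$, put $\beta=\beta_{k,0}\ge1-\rho$ and $b=\sum_{i\ge1}p_ia_{k-i}$. The sign rule gives $-g_k^Td_k\ge\beta a_k^2$, and the triangle inequality gives $\|d_k\|\le\beta a_k+b$. Since $\beta/(\beta a_k+b)$ is nondecreasing in $\beta$,
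$$\tau_k\ge\frac{\beta a_k^2}{\beta a_k+b}\ge\frac{ca_k^2}{ca_k+b}=\frac{ca_k^2}{\bar a_k}.\qquad\square$$

**Remark.** Theorems 3.1, 4.1 and 5.1 use only (2), (3) and (D), so they apply beyond Algorithm A. The angle condition is the case $p_0=1$. Another example is $d_0=-g_0$, $d_k=-g_k+\beta_kd_{k-1}$, with $|\beta_k|\le\beta<1$ and $-g_k^Td_k\ge c_1a_k^2$. Here (D) holds with $p_i=(1-\beta)\beta^i$ and $c=c_1(1-\beta)$.

The next lemma shows that (D) is as useful as the angle condition once a convex function is summed along the run.

**Lemma 2.2.** *Assume (D), and let $N\ge1$.*

*(a) For every convex nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$,*
$$\sum_{k<N}\Phi(a_k)\le\sum_{k<N}\Phi(\tau_k/c). \tag{5}$$

*(b) If $p_i=0$ for $i\ge m$, then for every $q\ge1$,*
$$\sum_{k<N}q^k\bar a_k^2\le q^m\sum_{k<N}q^ka_k^2,\qquad 
\sum_{k<N}q^ka_k^2\le\frac{q^m}{c^2}\sum_{k<N}q^k\tau_k^2. \tag{6}$$

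**Proof.** By (D), $a_k\le\sqrt{(\tau_k/c)\bar a_k}\le\frac12(\tau_k/c+\bar a_k)$. Jensen's inequality gives
$$\Phi(a_k)\le\tfrac12\Phi(\tau_k/c)+\tfrac12\sum_ip_i\Phi(a_{k-i}).$$
Sum over $k<N$. The last terms add up to at most $\frac12\sum_{k<N}\Phi(a_k)$, which proves (5).

For (b), put $S=\sum_{k<N}q^ka_k^2$. Jensen's inequality gives
$$\sum_{k<N}q^k\bar a_k^2\le\sum_{i<m}p_iq^i\sum_{k<N}q^{k-i}a_{k-i}^2\le q^mS.$$
By (D) and the Cauchy–Schwarz inequality, $cS\le\big(\sum_{k<N}q^k\tau_k^2\big)^{1/2}(q^mS)^{1/2}$. This gives the second inequality. $\square$

Controlling the angles over a whole run is also the idea of the Byrd–Nocedal analysis of BFGS [13], where it comes from a matrix potential function.

We now state the hypotheses. Let $\Omega=\{x:f(x)\le f_0\}$ and $R(x,y)=f(y)-f(x)-g(x)^T(y-x)$. For $t>0$ define the nondecreasing function
$$\delta(t)=\inf\{\|y-x\|:\ x,y\in\Omega,\ x\ne y,\ R(x,y)\ge t\|y-x\|\},$$
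with $\inf\emptyset=\infty$. This is a one-sided version of the reverse modulus of continuity of Ortega and Rheinboldt [14]. One-sided Hölder conditions are used for gradient descent in [15].

**(H1)** $f$ is continuously differentiable and bounded below.

**(H2)** $g$ is uniformly continuous on an open convex set containing $\Omega$.

**(H3)** $\delta(t)>0$ for every $t>0$.

**(H3′)** There is $L>0$ such that $R(x,y)\le\frac L2\|y-x\|^2$ for all $x,y\in\Omega$.

The hypotheses of [1, Theorem 4.1] are (H1) and (H2). By the mean value theorem, (H2) implies (H3). More precisely, suppose $\|g(x)-g(y)\|\le\omega(\|x-y\|)$ on a convex set containing $\Omega$, where $\omega$ is an increasing bijection of $[0,\infty)$. Then $\delta\ge\omega^{-1}$. Also, (H3′) gives $\delta(t)\ge2t/L$.

Even (H3′) does not imply (H2). Take $n=1$, $x_0=\pi$ and $f=-\|y\|$, where $y(x)=(\sin x,e^{-x^2/2})$. Then $f$ is smooth and bounded, and $f''\le\|y''\|\le\sqrt2$. The convex hull of $\Omega$ is $\mathbb R$. For every small $h>0$, we have $f'(j\pi\pm h)\to\mp\cos h$ as $j\to\infty$, so $f'$ is not uniformly continuous.

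## 3. Global convergence

**Lemma 3.1.** *Every admissible step along a descent direction satisfies*
$$f_k-f_{k+1}\ge\mu_1\tau_k\|s_k\|,\qquad R(x_k,x_{k+1})\ge(1-\mu_2)\tau_k\|s_k\|. \tag{7}$$
*Consequently $\|s_k\|\ge\delta((1-\mu_2)\tau_k)$. Under (H3′),*
$$f_k-f_{k+1}\ge\frac{2\mu_1(1-\mu_2)}{L}\,\tau_k^2. \tag{8}$$

**Proof.** Since $g_k^Ts_k=-\tau_k\|s_k\|$, the inequalities (7) restate (3). All iterates therefore lie in $\Omega$, and the bound on $\|s_k\|$ follows from the definition of $\delta$. Inserting $\delta(t)\ge2t/L$ gives (8). $\square$

**Theorem 3.1.** *Assume (H1), and let the iteration (2)–(3) satisfy (D). Put $\gamma=c(1-\mu_2)/2$. For every $\varepsilon>0$ with $\delta(\gamma\varepsilon)>0$,*
$$\varepsilon\,\mathcal N(\varepsilon)\le\sum_{k:\ \|g_k\|\ge\varepsilon}\|g_k\|\le\frac{2\Delta_0}{c\,\mu_1\,\delta(\gamma\varepsilon)}. \tag{9}$$
*In particular, $g_k\to0$ under (H3). For Algorithm A we have $c=1-\rho$, so the bound does not depend on $m$.*

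**Proof.** Apply (5) with $\Phi(t)=\max\{t-\varepsilon/2,0\}$. If $a_k\ge\varepsilon$, then $a_k\le2\Phi(a_k)$. Hence, with $K=\{k:\tau_k>c\varepsilon/2\}$,
$$\sum_{k:\ a_k\ge\varepsilon}a_k\le\frac2c\sum_{k\in K}\tau_k.$$
For $k\in K$, Lemma 3.1 gives $\|s_k\|\ge\delta(\gamma\varepsilon)$. If $\delta(\gamma\varepsilon)=\infty$, then $K$ is empty. Otherwise (7) gives
$$\mu_1\delta(\gamma\varepsilon)\sum_{k\in K}\tau_k\le\sum_k(f_k-f_{k+1})\le\Delta_0.\qquad\square$$

**Corollary 3.1.** *Assume (H1), and let the iteration (2)–(3) satisfy (D).*

*(a) If $g$ is $\nu$-Hölder on a convex set containing $\Omega$, with $0<\nu\le1$, then $\mathcal N(\varepsilon)=O(\varepsilon^{-1-1/\nu})$.*

*(b) Under (H3′),*
$$\sum_k\|g_k\|^2\le\frac{L\Delta_0}{2\mu_1(1-\mu_2)c^2}.$$

*(c) If $\delta(t)>0$ for just one $t$, then $\{g_k\}$ is bounded, every cluster point of $\{x_k\}$ is stationary, and $\liminf\|g_k\|=0$.*

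**Proof.** Part (a) follows from (9) and $\delta\ge\omega^{-1}$. Part (b) follows from (5) with $\Phi(t)=t^2$ and from (8).

For (c), take $\varepsilon=t/\gamma$ in (9). This shows that $a_k\le M$ for some $M$, so $\tau_k\ge ca_k^2/M$ by (D). Also $\sum\tau_k\|s_k\|<\infty$ by (7).

Suppose a subsequence converges to a nonstationary point. Along it $\tau_k$ stays away from zero, so $s_k\to0$. Continuity of $g$ then gives $R(x_k,x_{k+1})/\|s_k\|\to0$ along the subsequence, contrary to (7). Finally, $\liminf a_k>0$ would give $\sum\|s_k\|<\infty$. The sequence would then converge to a nonstationary point, which has just been excluded. $\square$

## 4. Further convergence properties

Let $\ell:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing, and put $\Gamma(a)=\int_0^as\,ds/\ell(s)$. We consider the smoothness condition introduced in [10].

**(H4)** $f\in C^2(\mathbb R^n)$, and $\|\nabla^2f(x)\|\le\ell(\|g(x)\|)$ for all $x$.

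The relevant growth condition is
$$\int_0^\infty\frac{s\,ds}{\ell(s)}=\infty. \tag{10}$$
This is Nagumo's condition from the theory of boundary value problems [16]. The next lemma carries his derivative estimate over to a gradient curve. Bounding the gradient in terms of $f-f^*$ is also the approach of [10].

**Lemma 4.1.** *Under (H1) and (H4), $\Gamma(\|g(x)\|)\le f(x)-f^*$ for every $x$.*

**Proof.** Assume $g(x)\ne0$. Let $y(t)$, $0\le t<t_*$, be the maximal solution of $y'=-g(y)/\|g(y)\|$, $y(0)=x$, in the open set $\{g\ne0\}$. Put $a(t)=\|g(y(t))\|$. Then $|a'|\le\ell(a)$, so
$$\frac d{dt}\big[f(y)-\Gamma(a)\big]=-a-\frac{aa'}{\ell(a)}\le0.$$
Thus $f(x)-\Gamma(a(0))\ge f^*-\Gamma(a(t))$ for all $t$, and it suffices to show that $\inf_ta(t)=0$. If $t_*=\infty$, this follows from $\int_0^\infty a\,dt\le f(x)-f^*$. If $t_*<\infty$, the unit speed curve $y$ has a limit, which is stationary by maximality. $\square$

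**Theorem 4.1.** *Assume (H1), (H4) and (10), and let the iteration (2)–(3) satisfy (D). Then $g_k\to0$. With $\Lambda=\ell(\Gamma^{-1}(\Delta_0)+1)$,*
$$\mathcal N(\varepsilon)\le\frac{2\Lambda\Delta_0}{c^2\mu_1(1-\mu_2)\,\varepsilon^2}\qquad(0<\varepsilon\le1).$$

**Proof.** By (10), $G=\Gamma^{-1}(\Delta_0)$ is well defined, and Lemma 4.1 gives $\|g\|\le G$ on $\Omega$. Along a segment starting in $\Omega$, the Hessian has norm at most $\Lambda$ until $\|g\|$ first reaches $G+1$. This takes a length of at least $1/\Lambda$. Hence $R(x,y)\le\frac\Lambda2\|y-x\|^2$ whenever $x\in\Omega$ and $\|y-x\|\le1/\Lambda$. It follows that $\delta(t)\ge\min\{1,2t\}/\Lambda$. Since (D) at $k=0$ forces $c\le1$, we have $2\gamma\varepsilon\le1$, and Theorem 3.1 gives both claims. $\square$

Condition (10) holds for $\ell(s)=L_0+L_1s^2$, and also for the superquadratic function $L_0+L_1s^2\ln(1+s)$. The algorithm needs no knowledge of $\ell$. Theorem 6.2 shows that (10) cannot be weakened.

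## 5. Linear convergence rate

**(H5)** There is $\sigma>0$ such that $\|g(x)\|^2\ge2\sigma(f(x)-f^*)$ for all $x\in\Omega$.

This is the PL inequality. A uniformly (that is, strongly) convex $C^2$ function satisfies (H1) and (H5), see [9]. It also satisfies (H3′), because $\Omega$ is compact and convex. The following theorem therefore removes the exceptional case from [1, Theorem 5.1]. Put
$$\kappa=L/\sigma,\qquad \eta=4\mu_1(1-\mu_2)c^2/\kappa.$$

**Theorem 5.1.** *Assume (H1), (H3′) and (H5). Let the iteration (2)–(3) satisfy (D) with $p_i=0$ for $i\ge m$. Put $q=(1+2m\eta)^{1/(2m)}$. Then*
$$\Delta_N\le q^{-N}\Delta_0\qquad\text{for all }N. \tag{11}$$
*Moreover, $x_k$ converges to a minimizer $x^*$, and $\limsup_k\|x_k-x^*\|^{1/k}\le q^{-1/2}<1$.*

**Proof.** We use exponentially weighted sums, a device familiar from methods with delayed gradients [17]. Put $U=\sum_{k<N}q^k\Delta_k$. By (8), (6) and (H5),
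$$\sum_{k<N}q^k(\Delta_k-\Delta_{k+1})\ge\frac{2\mu_1(1-\mu_2)c^2}{Lq^m}\sum_{k<N}q^ka_k^2\ge\eta q^{-m}U.$$
The left side equals $q^{-1}\Delta_0-q^{N-1}\Delta_N+(1-q^{-1})U$. By the choice of $q$,
$$\eta q^{-m}=\frac{q^{m}-q^{-m}}{2m}=\frac{\sinh(m\ln q)}m\ge\ln q\ge1-q^{-1}.$$
Hence $q^{N-1}\Delta_N\le q^{-1}\Delta_0$, which is (11).

By (8) and (11), $\tau_k^2=O(q^{-k})$. For $1<r<q$, apply both inequalities in (6) with $r$ in place of $q$. They give $\sum r^k\bar a_k^2<\infty$. By (7), (H5) and (D),
$$\mu_1\tau_k\|s_k\|\le\Delta_k\le\frac{a_k^2}{2\sigma}\le\frac{\tau_k\bar a_k}{2\sigma c}.$$
Thus $\|s_k\|=O(r^{-k/2})$. The sequence converges to a point $x^*$ with $\|x_k-x^*\|=O(r^{-k/2})$, and $f(x^*)=f^*$ by (11). Let $r$ increase to $q$. $\square$

The first $m$ steps of Algorithm A are steepest descent steps. To account for them, define
$$\Psi(N,m,\kappa)=\frac{\min\{N,m\}}\kappa+\frac Nm\ln\Big(1+\frac m\kappa\Big).$$

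**Corollary 5.1.** *Under (H1), (H3′) and (H5), every run of Algorithm A satisfies*
$$\Delta_N\le\exp\big(-\mu_1(1-\mu_2)(1-\rho)^2\,\Psi(N,m,\kappa)\big)\,\Delta_0. \tag{12}$$

**Proof.** Assume $\Delta_N>0$, and put $\vartheta=\eta\kappa$. Then $\vartheta<4\mu_1(1-\mu_1)\le1$. For $k<m$ we have $\tau_k=a_k$, so (8) and (H5) give $\Delta_{k+1}\le e^{-\eta}\Delta_k$. Therefore
$$\ln(\Delta_0/\Delta_N)\ge\vartheta\min\{N,m\}/\kappa.$$
By (11) and the inequality $\ln(1+\vartheta t)\ge\vartheta\ln(1+t)$ for $t\ge0$, we also have
$$\ln(\Delta_0/\Delta_N)\ge\frac{\vartheta N}{2m}\ln(1+m/\kappa).$$
The average of the two right sides is at least $\vartheta\Psi/4$. $\square$

## 6. Worst-case examples

We show that (9), (10) and (12) are sharp for Algorithm A itself, for every choice of $\rho,m,\mu_1,\mu_2$. As in the examples of Cartis, Gould and Toint [18], we prescribe the iterates first and then build a function around them.

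Throughout, $\bar\mu=(\mu_1+\mu_2)/2$. We fix a nondecreasing $C^\infty$ function $\zeta$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$.

**Theorem 6.1.** *Let $\omega$ be a concave increasing bijection of $[0,\infty)$, let $\varepsilon>0$, and let $N\ge1$. There are a bounded $f\in C^\infty(\mathbb R)$ with $|f'(x)-f'(y)|\le\omega(|x-y|)$ and a run of Algorithm A such that*
$$\mathcal N(\varepsilon)\ge N+1\ge\frac{\Delta_0}{C\varepsilon\,\omega^{-1}(\varepsilon)}.$$
*Here $C$ depends only on $\bar\mu$.*

**Proof.** On $[0,N]$, let $\phi$ coincide with a fixed smooth $1$-periodic function that takes values in $[0,1]$, equals $1$ near the integers and has mean $\bar\mu$. Put $\phi(t)=\zeta(t+1)$ for $t\le0$ and $\phi(t)=\zeta(N+1-t)$ for $t\ge N$.

Let $C=\max|\phi'|$, $r=C\omega^{-1}(\varepsilon)$ and $f'(x)=-\varepsilon\phi(x/r)$. By concavity and monotonicity of $\omega$,
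$$|f'(x)-f'(y)|\le\varepsilon\min\{1,|x-y|/\omega^{-1}(\varepsilon)\}\le\omega(|x-y|).$$
At $x_k=kr$, $0\le k\le N$, we have $g_k=-\varepsilon$ and hence $d_k>0$. Also $f_{k+1}-f_k=\bar\mu g_ks_k$ for $k<N$, so these points begin a run. Finally, $\Delta_0\le(N+1)r\varepsilon$. $\square$

In particular, the orders in Corollary 3.1(a) are attained.

The other two examples share a construction in $\mathbb R^3$, with coordinates $(u,v,z)$. Let positive numbers $a_k$ and real numbers $u_0<u_1<\cdots$ be given, finitely or infinitely many. Put
$$e_k=(1,(-1)^k,0)/\sqrt2,\qquad \hat g_k=-a_ke_k.$$
Insert the vectors $\hat g_k$ as gradients in Step 2. All their inner products are nonnegative, so all signs in (4) are positive. For odd $i$ we have $\hat g_k\perp\hat g_{k-i}$, so $\beta_{k,i}=\rho/(m-1)$. For even $i\ge2$ we have $\beta_{k,i}a_{k-i}\le\rho a_k/(m-1)$. Therefore
$$d_k=t_ke_k+b_ke_{k+1},\qquad 0<t_k\le2a_k,$$
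where $b_k=0$ for $k<m$ and
$$b_k=\frac\rho{m-1}\sum_{1\le i<m,\ i\text{ odd}}a_{k-i}\qquad(k\ge m). \tag{13}$$

Start at $x_0=(u_0,0,0)$ and apply (2) with $\alpha_k=\sqrt2(u_{k+1}-u_k)/(t_k+b_k)$. This gives points of the form $x_k=(u_k,v_k,0)$. Define the prescribed decrease
$$D_k=-\bar\mu\alpha_k\hat g_k^Td_k=\sqrt2\,\bar\mu\,(u_{k+1}-u_k)\frac{a_kt_k}{t_k+b_k}.$$
It is determined by $a_0,\dots,a_k$ and $u_{k+1}-u_k$, and it satisfies
$$0<D_k\le\tfrac32(u_{k+1}-u_k)\,a_k\min\{1,\,2a_k/b_k\}, \tag{14}$$
where the minimum is $1$ if $b_k=0$.

The next lemma shows that it is enough to match these decreases and the norms of the gradients.

**Lemma 6.1.** *Let $F\in C^\infty(\mathbb R^3)$ satisfy $F(x_k)-F(x_{k+1})=D_k$ and $\|\nabla F(x_k)\|=a_k$. Let the closed balls $B_k$ with centers $x_k$ and radii $r_k$ form a disjoint, locally finite family.*

*Then there is a $C^\infty$ diffeomorphism $T$ of $\mathbb R^3$ that fixes each $x_k$, maps each $B_k$ onto itself and is the identity elsewhere, such that the $x_k$ are successive iterates of Algorithm A for $f=F\circ T$. With an absolute constant $C$, for $x\in B_k$,*
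$$\|\nabla F(Tx)\|\le C\|\nabla f(x)\|,\qquad 
\|\nabla^2f(x)\|\le C\Big(\|\nabla^2F(Tx)\|+\frac{\|\nabla F(Tx)\|}{r_k}\Big). \tag{15}$$

**Proof.** The vectors $\nabla F(x_k)$ and $\hat g_k$ have the same norm. So there is a skew-symmetric matrix $S_k$ with $\|S_k\|\le\pi$ and $e^{-S_k}\nabla F(x_k)=\hat g_k$. On $B_k$ put
$$T(x)=x_k+\exp\big([1-\zeta(\|x-x_k\|/r_k)]S_k\big)(x-x_k).$$
This smooth map rotates each sphere centered at $x_k$, and it is the identity near $\partial B_k$. Its inverse is obtained by replacing $S_k$ with $-S_k$. Scaling to the unit ball and using $\|S_k\|\le\pi$ gives
$$\|DT\|\le C,\qquad\|(DT)^{-1}\|\le C,\qquad\|D^2T\|\le C/r_k.$$
The chain rule now gives (15). It also gives $\nabla f(x_k)=e^{-S_k}\nabla F(x_k)=\hat g_k$, so Step 2 produces the directions $d_k$. Since $f_{k+1}-f_k=\bar\mu\alpha_k\hat g_k^Td_k$, every step satisfies (3). $\square$

**Theorem 6.2.** *Let $\ell$ be positive, continuous and nondecreasing, with $\int_0^\infty s\,ds/\ell(s)<\infty$. There are a bounded $f\in C^\infty(\mathbb R^3)$ satisfying (H4) and a run of Algorithm A such that $\|g_k\|\to\infty$.*

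**Proof.** In this proof $C$ denotes constants that may depend on $\ell$ and on the parameters of the algorithm, but not on $i$, $j$ or $k$.

*Step 1: length scales.* Since $\int_{2^{i-1}}^{2^i}s\,ds/\ell(s)\ge\frac38\,4^i/\ell(2^i)$, the series $\sum_{i\ge0}4^i/\ell(2^i)$ converges. For $j\ge0$ put
$$w_j=\sum_{i\ge j}(3/2)^{i-j}\,2^i/\ell(2^i).$$
Then $w_{j+1}\le\frac23w_j$, and
$$\frac{2^j}{w_j}\le\ell(2^j),\qquad\sum_{i\ge j}w_i\le3w_j,\qquad\sum_{j\ge0}2^jw_j\le4\sum_{i\ge0}\frac{4^i}{\ell(2^i)}<\infty. \tag{16}$$
The last bound follows by exchanging the order of summation. Choose integers $1\le h_1<h_2<\cdots$ with $\sum_{j\ge h_i}2^jw_j\le2^{-i}$, and put $J_i=h_i+(1+2+\dots+2h_i)$.

*Step 2: a function $A$ of one variable.* We build $A$ from intervals called ramps. On the $i$th ramp, $A$ starts at $0$ and its slope passes through
$$1,\ 2,\ 4,\ \dots,\ 2^{J_i},\ \dots,\ 4,\ 2,\ 1.$$
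Each slope $2^j$ in this list is held on an interval of length $w_j$, called a plateau of level $j$. Between neighboring plateaus of levels $j$ and $j+1$, we interpolate $A'$ by a rescaled copy of $\zeta$ on an interval of length $w_j$. There $A'\ge2^j$, so (16) gives $|A''|\le C2^j/w_j\le C\ell(A')$. By (16), the length of the ramp and its total rise $H_i$ are at most $C$.

Place the ramps from left to right, starting at $0$ and separated by gaps of length one. On the gap $[y,y+1]$ after the $i$th ramp, put
$$A(u)=H_i+u-y-(H_i+1)\zeta(u-y).$$
For $u\le0$ put $A(u)=u\,\zeta(u+1)$. Then $A$ is smooth and bounded, and $|A''|\le C$ off the ramps. Since $\ell\ge\ell(0)>0$, we have $|A''|\le C\ell(|A'|)$ on $\mathbb R$.

*Step 3: the iterates.* On the $i$th ramp, begin at the plateau of level $J_i$ and move to the right. Mark the midpoints of the plateaus whose levels are
$$J_i-(1+2+\dots+l),\qquad l=0,1,\dots,2h_i.$$
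The last two of these levels are $3h_i$ and $h_i$. Let $u_0<u_1<\cdots$ be the marks of all ramps, let $j_k$ be the level of $u_k$, and put $a_k=2^{j_k+1}$. Then $a_k\to\infty$.

For $k\ge m$, (13) gives $b_k\ge\rho a_{k-1}/(m-1)$. Hence (14) yields
$$D_k\le C(u_{k+1}-u_k)\min\{2^{j_k},\,2^{2j_k-j_{k-1}}\}.$$
Suppose $u_k$ and $u_{k+1}$ lie on the same ramp. Then $u_{k+1}-u_k\le6w_{j_{k+1}}$ by (16). If $u_k$ is the first mark of the ramp, then $j_k=j_{k+1}+1$. Otherwise $2j_k-j_{k-1}=j_{k+1}+1$, because the level differences increase by one. In both cases
$$D_k\le C\,2^{j_{k+1}}w_{j_{k+1}}. \tag{17}$$
If $u_k$ is the last mark of the $i$th ramp, then $u_{k+1}-u_k\le C$ and $2j_k-j_{k-1}=-h_i\le-i$. Thus
$$D_k\le C\,2^{-i}. \tag{18}$$
Enlarging $C$, we may assume that (17) and (18) also cover the finitely many $k<m$. By the choice of $h_i$, the marks of the $i$th ramp contribute at most $C2^{-i}$ to $\sum D_k$. This sum is therefore finite.

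*Step 4: the function values.* Define a smooth nonincreasing function $V$ with $V(u_0)=0$ as follows. For each $k$, it drops by $D_k$ through a rescaled copy of $\zeta$ on one subinterval of $(u_k,u_{k+1})$. In case (17), this subinterval is the first quarter of the plateau of $u_{k+1}$. In case (18), it is the gap. Elsewhere $V'=0$.

The function $E=A-V$ is bounded. On a quarter plateau of level $j$ where $V$ drops, we have $E'\ge2^j$, and (16) and (17) give
$$|E''|\le CD_k/w_j^2\le C2^j/w_j\le C\ell(E').$$
On the gaps $|E''|\le C$, and elsewhere $E'=A'$. Thus $|E''|\le C\ell(|E'|)$ on $\mathbb R$.

*Step 5: the objective.* Put
$$F(u,v,z)=A(u+z)-E(u-z).$$
This function is bounded and $F(x_k)=V(u_k)$, so $F(x_k)-F(x_{k+1})=D_k$. With $A$ evaluated at $u+z$ and $E$ at $u-z$,
$$\|\nabla F\|^2=2(A')^2+2(E')^2,\qquad\|\nabla^2F\|=2\max\{|A''|,|E''|\}\le C\ell(\|\nabla F\|).$$

Take $r_k=w_{j_k}/8$. On $B_k$, the numbers $u$, $u+z$ and $u-z$ lie in the middle half of the plateau of $u_k$. Hence the balls are disjoint and locally finite, and $\nabla F=(0,0,a_k)$ throughout $B_k$.

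Let $f$ be given by Lemma 6.1. On $B_k$, (15) and (16) give $\|\nabla^2f\|\le Ca_k/r_k\le C\ell(a_k)$ and $a_k\le C\|\nabla f\|$. Outside the balls $f=F$. So, for one constant $C\ge1$,
$$\|\nabla^2f\|\le C\ell(C\|\nabla f\|)\qquad\text{on }\mathbb R^3.$$

Finally, put $\tilde f(x)=C^3f(x/C^2)$. This multiplies gradients by $C$ and divides Hessians by $C$, so $\tilde f$ satisfies (H4). The weights in (4) and the condition (3) are unchanged by this scaling. Thus $\{C^2x_k\}$ is a run for $\tilde f$, with steps $C\alpha_k$ and gradient norms $Ca_k\to\infty$. $\square$

**Remark.** Adding unused variables extends the example to every $n\ge3$. In these dimensions, (10) is therefore necessary and sufficient for Algorithm A to converge on all functions satisfying (H1) and (H4). For $\ell(s)=L_0+L_1s^p$ with $L_0,L_1,p>0$, the condition is $p\le2$.

The failure is caused by the memory. Under an angle condition, (7) gives $\sum a_k\|s_k\|<\infty$. Then $a_k\to\infty$ would force $\{x_k\}$ to converge, contradicting the continuity of $g$.

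**Theorem 6.3.** *There are absolute constants $\kappa_0$ and $C_1$ with the following property. Let $\kappa\ge\kappa_0$, $m\ge2$ and $N\ge1$. There is an $f\in C^\infty(\mathbb R^3)$ with $\min f=0$ that has an $L$-Lipschitz gradient and satisfies $\|g\|^2\ge2\sigma f$ on $\mathbb R^3$, where $L/\sigma=\kappa$, such that some run of Algorithm A satisfies*
$$\Delta_N\ge\exp\big(-C_1\rho^{-1}\Psi(N,m,\kappa)\big)\,\Delta_0>0. \tag{19}$$

**Proof.** In this proof $C$ denotes absolute constants. Let $0<\lambda\le1/6$.

*Step 1: the iterates.* Put $a_0=1$ and $u_0=0$. For $k<N$ define recursively
$$u_{k+1}=u_k+\lambda a_k,\qquad a_{k+1}=(a_k^2-2D_k)^{1/2}.$$
By (14), $2D_k\le a_k^2/2$, so the recursion is well defined. Moreover,
$$0<a_k-a_{k+1}\le2D_k/a_k\le3\lambda a_k\min\{1,2a_k/b_k\}\le a_k/2. \tag{20}$$

*Step 2: the objective.* On $[u_k,u_{k+1}]$ put
$$\psi(u)=a_k+(a_{k+1}-a_k)\,\zeta\big((u-u_k)/(\lambda a_k)\big),$$
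and extend $\psi$ by constants outside $[u_0,u_N]$. Then $\psi$ is smooth and positive, and it equals $a_k$ near $u_k$. By (20), $|\psi'|\le C$ and $\psi|\psi''|\le C/\lambda$.

Fix a smooth compactly supported $\chi$ that equals $1$ near $0$ and satisfies $|\chi'|\le1/2$. With $t=z/\psi(u)$, define
$$W=z+\psi(u)\chi(t)=\psi(u)\,(t+\chi(t)),\qquad F=\tfrac12W^2.$$
Direct differentiation gives
$$W_z=1+\chi',\qquad W_u=\psi'(\chi-t\chi'),$$
$$W_{zz}=\frac{\chi''}\psi,\qquad W_{uz}=-\frac{t\chi''\psi'}\psi,\qquad W_{uu}=\psi''(\chi-t\chi')+\frac{t^2\chi''(\psi')^2}\psi.$$
Thus $\|\nabla W\|\le C$. The second derivatives vanish unless $t$ lies in the support of $\chi$, and there $|W|\le C\psi$. Hence $\|\nabla^2F\|\le C/\lambda$. Since $W_z\ge1/2$, we also have $\min F=0$ and $\|\nabla F\|^2\ge F/2$.

At the iterates, $F(x_k)=a_k^2/2$ and $\nabla F(x_k)=(0,0,a_k)$, as Lemma 6.1 requires. The balls of radii $r_k=\lambda a_k/3$ are disjoint, and $\|\nabla F\|\le a_k+Cr_k/\lambda\le Ca_k$ on $B_k$. By (15), the function $f=F\circ T$ satisfies
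$$\|\nabla^2f\|\le C/\lambda,\qquad\|\nabla f\|^2\ge f/C\qquad\text{on }\mathbb R^3.$$
So we can take $L/\sigma=C_0/\lambda$ with an absolute constant $C_0\ge1$. Put $\kappa_0=6C_0$ and $\lambda=C_0/\kappa$.

*Step 3: the decrease.* By (20), $\ln(a_k/a_{k+1})\le-\ln(1-3\lambda)\le6\lambda$. We use this bound for $k<\min\{N,m\}$.

For the remaining steps, put $h=\lceil m/4\rceil$. At least $(m-1)/2$ integers in $[1,m-1]$ are odd, and $h-1\le(m-1)/4$. So at least $(m-1)/4$ odd integers lie in $[h,m-1]$. Since $a_k$ decreases, (13) gives $b_k\ge\rho a_{k-h}/4$ for $k\ge m$. By (20),
$$\frac1{a_{k+1}}-\frac1{a_k}\le\frac{12\lambda}{b_k}\le\frac{48\lambda}{\rho\,a_{k-h}}\qquad(m\le k<N).$$
Let $m\le j<j'\le\min\{j+h,N\}$. Then $a_{k-h}\ge a_j$ for $j\le k<j'$, and summation gives
$$a_j/a_{j'}\le1+48\lambda m/\rho.$$
If $N>m$, the steps from $m$ to $N$ split into $\lceil(N-m)/h\rceil\le4N/m$ such blocks. Since $\Delta_k=a_k^2/2$,
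$$\ln\frac{\Delta_0}{\Delta_N}\le12\lambda\min\{N,m\}+\frac{8N}m\ln\Big(1+\frac{48\lambda m}\rho\Big)\le\frac{384\,C_0}\rho\,\Psi(N,m,\kappa).$$
The last step uses $\ln(1+Kt)\le K\ln(1+t)$ for $K\ge1$ and $t\ge0$. This proves (19). $\square$

## 7. Conclusions

The directions of Shi and Shen satisfy the angle condition in the summed form (5). For functions bounded below, this gives global convergence under the one-sided hypothesis (H3), with a bound independent of the memory. Within the class (H4), in dimension at least three, Nagumo's condition is exactly what a convergence guarantee requires.

For functions with a Lipschitz gradient and the PL inequality, with $\kappa\ge\kappa_0$, estimates (12) and (19) match up to constant factors in the exponent. Over long runs, the worst-case number of iterations per digit of accuracy has order $m/\ln(1+m/\kappa)$. This is of order $\kappa$ precisely when $m=O(\kappa)$.

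The examples use particular admissible Goldstein steps, and convexity is not imposed on them. We have not determined the exact dependence on $m$ for strongly convex functions or for a specific line search routine, nor whether (10) is necessary in the plane.
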